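# When Do Unlabeled Points Help Semi-supervised Vertex Hunting?

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised vertex hunting, $n$ noisy points are drawn from a simplex, and $N$ of them carry barycentric coordinates distorted by an unknown vector $b$. The estimator of Jiang and Ke discards the unlabeled points. We determine what these points are worth when labels are sampled at random and the noise law is known, either Gaussian or of Laplace type. If each vertex carries positive mass, unlabeled points improve the minimax rate exactly when $n\gg N^2$. If $b$ is known, the threshold is $n\gg N$. We find both rates up to constants. They can be polynomially faster than the rate of either sample alone, and polynomially far from each other. We also find the Gaussian rate for Dirichlet-like weights, which have no pure points.

## 1 Introduction

Mixed membership estimation and topic modeling both lead to vertex hunting (VH), the recovery of a simplex from a noisy point cloud. Jiang and Ke [1] proposed a semi-supervised version. For vertices $v_1,\dots,v_K\in\mathbb R^d$, we observe
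$$x_i=r_i+\sigma\xi_i,\qquad r_i=\sum_{k=1}^K w_i(k)v_k,\qquad w_i=\frac{b\circ\pi_i}{b'\pi_i},\qquad 1\le i\le n. \tag{1}$$
The weight vectors $\pi_i$ are revealed for $i$ in a set $S$ of size $N$. The positive vector $b$ is unknown.

For fixed $K$, the estimator of [1] has error $\sigma/\sqrt N$ up to logarithms. Its sharpness is supported there by comparison with a regression estimator that knows $b$. Both estimators use only the labeled points. We ask: *how many unlabeled points does it take to beat $\sigma/\sqrt N$, and is it then still harmless not to know $b$?*

We consider $0<\sigma\le1$ and two noise laws, each with a *resolution* $\Delta(m)\le\sigma$ for $m\ge1$.

- **(G)** $\xi_i\sim N(0,I_d)$. With $\ell=\log(em)$, put $\Delta(m)=\ell^{-2}\log^2\big(1+(\sigma^2\ell)^{1/4}\big)$.
- **(L)** $\xi_i$ has characteristic function $(1+\|y\|^2)^{-s}$, for an integer $s\ge2$ with $2s>d$. With $\beta=4s-d>4$, put $\Delta(m)=\sigma m^{-1/\beta}$.

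Set $\Delta(m)=\Delta(1)$ for $m<1$, and define
$$T=\log\frac{e\sigma}{\Delta(n/N^2)},\qquad N_*=N/T. \tag{2}$$
When each vertex carries a constant fraction of the points, the minimax rates are as follows.

| Information | Minimax rate | Beats $\sigma/\sqrt N$ exactly when |
|---|---|---|
| $b$ unknown | $\Delta(n/N_*^2)/\sqrt{N_*}$ | $n\gg N^2$ |
| $b$ known, or labels well spread | $\Delta(n/N)/\sqrt N$ | $n\gg N$ |

The labels are a noise-free sample of the shape of the cloud, and the unlabeled points show the cloud at resolution $\Delta$. Aligning the two locates a vertex to within $\Delta/\sqrt N$. Near a vertex, however, $b$ acts as an unknown dilation. A dilation can cancel the first-order effect of a shift, leaving only a second-order signal. This is the source of the threshold $N^2$.

For unsupervised VH with a constant fraction of pure points, Jin et al. [2] obtained error $O(\sigma\sqrt{\log\log n})$. Brunel et al. [3] estimated convex supports under Gaussian noise at rate $\log\log n/\sqrt{\log n}$. Polynomial rates are available when the weights are known to be uniform [4, 5], whereas our weight distribution is unknown. The closest statistical work combines direct and indirect observations [6], primary and auxiliary samples [7], or matched and unmatched regression data [8]. It concerns asymptotic variances in regular regimes. Here the ratio of the sample sizes diverges, and the rate itself changes.

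Our contributions are:

- *Methodology*: we construct test functions that detect a displaced vertex under any admissible distortion of the labels.
- *Theory*: we prove matching upper and lower bounds, including the factor $T$.
- *Extension*: without pure points, we find a phase transition at Dirichlet parameter $2$.

**Notations**: We fix $K\ge2$ and $d=K-1$. The matrix $V$ has rows $v_k'$, and $\bar V=[\mathbf 1_K,V]$. The set $\Theta$ consists of all $(V,b)$ such that $\bar V$ has singular values in $[1/\kappa,\kappa]$, $\sum_kb_k=1$ and $\min_kb_k\ge1/\kappa$. Here $\kappa$ is any constant that is large enough in terms of $K$. The matrices $X_S,R_S,W_S,\Pi_S$ stack the labeled vectors, and $\mathbb E_N$ averages over $S$. Norms are Euclidean or Frobenius. We write $\langle z\rangle=(1+\|z\|^2)^{1/2}$, and $w_{-k}$ omits coordinate $k$. Constants, including those in $\asymp$ and $O_P$, depend only on $K,\kappa,s$ and the Dirichlet parameter $a$ used below.

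## 2 Method

### 2.1 The oracle case

A candidate $(V^\circ,b^\circ)$ gives two reconstructions of a barycentric coordinate $w$. One uses the position $r$, and the other uses the label:
$$u=u_{V^\circ}(r)=(\bar V^{\circ\prime})^{-1}\binom1r,\qquad w^\circ=\frac{b^\circ\circ\pi}{b^{\circ\prime}\pi}.$$
At the truth they coincide. We compare their distributions at a scale $h\le\sigma$. Write $T_h=\log(e\sigma/h)$, and let $l\in\{0,1\}$.

Under (G), Appendix A gives a polynomial $Q_h$ of degree less than $\lceil c_0h^{-1/2}\rceil$, with $Q_h(t)\asymp h/(|t|+h)$ on $[-h,\kappa^2]$. Put
$$\omega(t)=Q_h(ht)^4+T_h^{-1}Q_h(ht)^2Q_\sigma(ht)^2,\qquad \phi_{j,l}(z)=\int_0^{z_j}t^l\omega(t)\,dt.$$
Under (L), put
$$\psi(y)=y^\eta+\eta^{1+1/\eta}\big(y+y^{1-1/(2T_h)}\big),\qquad \phi_{j,l}(z)=\frac{z_j^{l+1}}{\psi(1+\|z\|^2)}.$$
In both cases, $\Phi_h(w)$ is the vector with entries $w(k)^p\phi_{j,l}(w_{-k}/h)$, over all $j\ne k$ and $l$. The small constants $c_0,\eta$ and the large integer $p\ge2$ are fixed in the proofs.

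**Theorem 2.1 (Detecting a displaced vertex).** *Let $\pi$ have any law with mass at least $1/(2\kappa)$ at each $e_k$. Let $(V,b),(V^\circ,b^\circ)\in\Theta$, and write*
$$\delta=\frac{\|V^\circ-V\|}{h},\qquad \varrho=\frac{\|V^\circ-V\|+(\mathbb E\|w^\circ-w\|^2)^{1/2}}{\sigma}.$$
*If $\delta\le1/(4\kappa)$, there are a vector $\theta$ and a number $A\ge\delta$ such that:*

1. $\|\theta\|+A\le C(\delta+\|b^\circ-b\|)$;
2. $\mathbb E[\theta'\Phi_h(w)]^2+\mathbb E[\theta'\Phi_h(w^\circ)]^2\le CA^2$;
3. $\theta'\mathbb E[\Phi_h(u)-\Phi_h(w^\circ)]\ge c(\delta^2+A^2/T_h)-C\varrho(A+\varrho)$.

The theorem does not require $b^\circ$ to be close to $b$. Near a vertex, $u$ is approximately a shifted and dilated copy of $w^\circ$. The function $\theta'\Phi_h$ increases under this map, up to a small loss. Its expected increase also controls its variance.

### 2.2 The real case

We estimate $\mathbb E\Phi_h(u)$ from all $n$ points. For a polynomial $g$ under (G), let $\mathcal Dg(x)=\mathbb E_Zg(x+\mathrm i\sigma Z)$ with $Z\sim N(0,I_d)$, following Stefanski [9]. Under (L), let $\mathcal D=(1-\sigma^2\nabla^2)^s$. In both cases $\mathbb E_\xi\mathcal Dg(r+\sigma\xi)=g(r)$ for the functions we use. Define
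$$\widehat\Phi_h(V^\circ)=\frac1n\sum_{i=1}^n\mathcal D[\Phi_h(u_{V^\circ}(\cdot))](x_i).$$

Let $P_S$ project $\mathbb R^N$ onto the span of the vectors $(\pi_i(j)\pi_i(k))_{i\in S}$, $j\le k$. Our two criteria are
$$\mathcal L_0=\frac{\|P_S\,\mathrm{diag}(\Pi_Sb^\circ)(X_S-W_S^\circ V^\circ)\|}{\sigma\sqrt N},\qquad 
\mathcal L_{h,\zeta}=\big\|\widehat\Sigma(b^\circ)^{-1/2}\big[\widehat\Phi_h(V^\circ)-\mathbb E_N\Phi_h(w^\circ)\big]\big\|,$$
where $\widehat\Sigma(b^\circ)=\mathbb E_N[\Phi_h(w^\circ)\Phi_h(w^\circ)']+\zeta^2I$. The first adapts the projection idea of [1]. The second is a regularized, continuously updated moment criterion [10].

**Algorithm 1.** Input: the data, the noise law, and $\zeta_*\in(0,1]$.

1. Minimize $\mathcal L_0$ over $\Theta$ to obtain $\widehat V$. Set $m=n\zeta_*^2/N$. If $m<1$, stop.
2. Go through the scales $h=2^j\Delta(m)\le\sigma$, $j\ge0$, in decreasing order. At each scale, update $\widehat V$ by minimizing $\mathcal L_0+\mathcal L_{h,\zeta}$ over $\Theta$, subject to $\|V^\circ-\widehat V\|\le h/(8\kappa)$. Use $\zeta=\zeta_*$ at the last scale and $\zeta=1$ before it.

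Output: $\widehat V$. When $b$ is known, fix $b^\circ=b$ throughout.

## 3 Theoretical Results

**Assumption 3.1 (Random labels).** Model (1) holds with $(V,b)\in\Theta$ and $S=\{1,\dots,N\}$. The $\pi_i$ are i.i.d. from an unknown law $G$. The noise is i.i.d., independent of the $\pi_i$, and follows (G) or (L) with known $\sigma$.

**Assumption 3.2 (Pure points).** $G(\{e_k\})\ge1/\kappa$ for every $k$.

We call $G$ *well spread* if the second-moment matrix of $(\pi(j)\pi(k))_{j\le k}$ has smallest eigenvalue at least $1/\kappa$. Like Assumption 3.3 of [1], this makes $b$ estimable from the labeled points.

With suprema over $\mathcal B_h=\{V^\circ:\|V^\circ-V\|\le h/(4\kappa)\}$, define
$$\begin{aligned}
\mathrm{err}_0&=\frac1{\sigma\sqrt N}\sum_k\|P_S\,\mathrm{diag}(\Pi_Se_k)(X_S-R_S)\|,&
\mathrm{err}_1&=\sup\|\widehat\Phi_h(V^\circ)-\mathbb E\Phi_h(u)\|,\\
\mathrm{err}_2&=\sup_{\delta>0}\delta^{-1}\|(\mathbb E_N-\mathbb E)[\Phi_h(u)-\Phi_h(w)]\|,&
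\mathrm{err}_3&=\|\widehat\Sigma(b)^{-1/2}(\mathbb E_N-\mathbb E)\Phi_h(w)\|.
\end{aligned}$$
Put $\varepsilon=\mathrm{err}_0+\mathrm{err}_1/\zeta+\mathrm{err}_2+\mathrm{err}_3$.

**Lemma 3.1 (Non-stochastic bound).** *Suppose each $e_k$ makes up at least a fraction $1/(2\kappa)$ of the labels. If an update at $(h,\zeta)$ starts within $h/(8\kappa)$ of $V$, its output $(V^\circ,b^\circ)$ satisfies*
$$\delta^2\le C\varepsilon(\delta+\|b^\circ-b\|+\varepsilon),\qquad \delta^2\le C(T_h\varepsilon^2+\zeta\varepsilon). \tag{3}$$

**Lemma 3.2 (Noise terms).** *Under Assumption 3.1, let $m\ge1$, $\Delta(m)\le h\le\sigma$ and $\zeta^2\ge\max\{1/N,mN/n\}$. Then $\varepsilon=O_P(N^{-1/2})$. If also $\zeta=1$, then $\mathbb E\varepsilon^2\le C/N$.*

Define the minimax error $\mathcal R$ as the infimum of all $t$ for which some estimator has $\sup_{V,b,G}\mathbb P(\|\widehat V-V\|>t)\le1/4$.

**Theorem 3.1 (Minimax rates).** *Suppose Assumptions 3.1–3.2 hold and $C\log^2(en)\le N\le n$.*

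*(a) With $b$ unknown,*
$$\mathcal R\asymp\frac{\Delta(n/N_*^2)}{\sqrt{N_*}}.$$

*(b) If $b$ is known, or $G$ is restricted to be well spread,*
$$\mathcal R\asymp\frac{\Delta(n/N)}{\sqrt N}.$$

*Algorithm 1 attains these rates with $\zeta_*=T/\sqrt N$ and $\zeta_*=1$, respectively.*

The rate in (a) is at most $e^{1-T}\sqrt T\,\sigma/\sqrt N$. It is therefore $o(\sigma/\sqrt N)$ when $n/N^2\to\infty$. It has order $\sigma/\sqrt N$ when $n/N^2$ is bounded.

**Faster than either sample alone**: Taking $n=N$ shows that the labeled sample alone has rate $\sigma/\sqrt N$. Appendix E.3 shows that without labels the error is at least $c\Delta(n)$. Take (L) with $K=3$, $s=2$, $\sigma=1$ and $N\asymp n^{1/3}$. Neither sample alone beats $n^{-3/18}$. Together they achieve $n^{-4/18}(\log n)^{1/6}$, and knowing $b$ improves this to $n^{-5/18}$.

**Gaussian noise**: Fix $\sigma$, and let $N\asymp n^\gamma$ with $0<\gamma<1$. The rate in (b) is $N^{-1/2}(\log\log n/\log n)^2$. The rate in (a) is larger by a factor $\sqrt{\log\log n}$ when $\gamma<1/2$, and is $N^{-1/2}$ when $\gamma\ge1/2$.

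Pure points are not necessary for a gain. The next theorem covers Dirichlet weights, which are used in the simulations of [1].

**Theorem 3.2 (No pure points).** *Suppose Assumption 3.1 holds with noise (G), and $C\log^4(en)\le N\le n$. Let $G$ range over laws whose density relative to $\mathrm{Dirichlet}(a,\dots,a)$ lies in $[1/\kappa,\kappa]$, for a given $a>0$. Whether or not $b$ is known,*
$$\mathcal R\asymp\big[N(\sigma^{-2}+J)\big]^{-1/2},\qquad J=\int_0^1\frac{t^{a-1}\,dt}{(t+\Delta(n/N))^2}.$$

For fixed $\sigma$ and $\ell=\log(en/N)\to\infty$, this rate is $N^{-1/2}(\log\ell/\ell)^{2-a}$ for $a<2$. It is $(N\log\ell)^{-1/2}$ for $a=2$, and $N^{-1/2}$ for $a>2$. The value $2$ is the classical threshold for finite Fisher information at an endpoint [11].

**Remark 1** *(Unknown noise)*: If the noise is only known to be centered and sub-Gaussian with parameter $C\sigma$, as in [1], then $\mathcal R\ge c\sigma/\sqrt N$ under Assumption 3.2 for every $n$. See Appendix E.4.

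## A Preliminaries

### A.1 Polynomials

We use the inequalities of Markov, Nikolskii and Bernstein [12]. For a polynomial $g$ of degree at most $L$, where $L\geq1$, and an interval $I$,
$$\sup_I|g'|\le\frac{2L^2}{|I|}\sup_I|g|,\qquad \sup_I|g|\le\frac{CL^2}{|I|}\int_I|g|,$$
$$|g(z)|\le\Big(1+2\sqrt{\mathrm{dist}(z,I)/|I|}\Big)^{2L}\sup_I|g|\quad(z\in\mathbb C). \tag{4}$$

**Lemma A.1.** *For $L\ge1$, there is a polynomial $q_L$ of degree $L-1$ with $q_L(t)\asymp1/(|t|+L^{-2})$ on $[-4L^{-2},\kappa^2]$.*

*Proof.* Let $\mathrm{Ch}_j$ be the Chebyshev polynomials, and set $q_L(t)=(Lt)^{-1}\sum_{j=1}^L[1-\mathrm{Ch}_j(1-2t/\kappa^2)]$. For $t=\kappa^2\sin^2\varphi$ with $\varphi$ in the first quadrant,
$$q_L(t)=\frac2{\kappa^2L}\sum_{j=1}^L\frac{\sin^2j\varphi}{\sin^2\varphi}.$$
If $L\sin\varphi\le1$, then $\sin j\varphi\asymp j\sin\varphi$ and $q_L\asymp L^2$. Otherwise,
$$\sum_{j=1}^L\sin^2j\varphi=\frac{2L+1}4-\frac{\sin(2L+1)\varphi}{4\sin\varphi}\in[L/4,L],$$
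and $q_L\asymp1/t$. For $t<0$, convexity of $\mathrm{Ch}_j$ on $[1,\infty)$ gives $q_L(t)\ge q_L(0)$, and (4) gives the upper bound. ∎

We take $Q_h=hq_L$, with $L=\lceil c_0h^{-1/2}\rceil$ and $c_0\le1$.

### A.2 The labeled criterion

**Lemma A.2.** *At the truth, $\mathcal L_0\le\mathrm{err}_0$. For any candidate in $\Theta$, put $\varepsilon_0=\mathcal L_0+\mathrm{err}_0$.*

*(i) If each $e_k$ makes up at least a fraction $1/(2\kappa)$ of the labels, then $\varrho\le C\varepsilon_0$, with $\varrho$ computed under $\mathbb E_N$.*

*(ii) If the empirical second-moment matrix of $(\pi(j)\pi(k))_{j\le k}$ is at least $cI$, then $\|V^\circ-V\|+\|b^\circ-b\|\le C\sigma\varepsilon_0$.*

*Proof.* The noise contributes at most $\mathrm{err}_0$ to $\mathcal L_0$, by linearity in $b^\circ$. Consider
$$g(\pi)=(b'\pi)(b^{\circ\prime}\pi)(V'w-V^{\circ\prime}w^\circ)=\sum_{j,k}b_jb_k^\circ\,\pi(j)\pi(k)(v_j-v_k^\circ).$$
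Let $\Gamma$ have rows $g(\pi_i)'$, so that $P_S\Gamma=\Gamma$. The noise-free matrix in $\mathcal L_0$ is $P_S\,\mathrm{diag}(\Pi_Sb)^{-1}\Gamma$. Its inner product with $\Gamma$ is at least $\|\Gamma\|^2$. Hence $\mathbb E_N\|g\|^2\le\sigma^2\varepsilon_0^2$.

For (i), the identity $g(e_k)=b_kb_k^\circ(v_k-v_k^\circ)$ bounds $\|V^\circ-V\|$. Then use $\|w-w^\circ\|\le C(\|g(\pi)\|+\|V^\circ-V\|)$.

For (ii), all coefficients of $g$ are $O(\sigma\varepsilon_0)$. The square terms bound $\|V^\circ-V\|$. The coefficient of $\pi(j)\pi(k)$ is $(b_jb_k^\circ-b_kb_j^\circ)(v_j-v_k)+O(\|V^\circ-V\|)$. Thus $b_jb_k^\circ-b_kb_j^\circ=O(\sigma\varepsilon_0)$, and summing over $k$ bounds $b_j-b_j^\circ$. ∎

## B Proof of Theorem 2.1

**Local coordinates.** Write $u=w+Dw$, where $D=(\bar V^{\circ\prime})^{-1}(\bar V-\bar V^\circ)'$. Then $\|D\|\asymp h\delta$, $\|D\|\le h/4$ and $\|D\|\le C\varrho$. The columns of $D$ sum to zero, so we can fix $j\ne k$ with $|D_{jk}|\ge c\|D\|$. Put
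$$\Lambda=\mathrm{diag}\Big(\frac{b_ib_k^\circ}{b_i^\circ b_k}\Big)_{i\ne k},\qquad z=\frac{\Lambda^{-1}w_{-k}}h,\qquad \tau=\frac{b_k^\circ\,b'\pi}{b_k\,b^{\circ\prime}\pi}.$$
The diagonal entries of $\Lambda$, and $\tau$, lie in $[\kappa^{-2},\kappa^2]$. With $\alpha=(De_k)_{-k}/h$ and $\tilde\alpha=(D(w-e_k))_{-k}/h$,
$$w^\circ(k)=\tau w(k),\qquad w^\circ_{-k}/h=\tau z,\qquad u_{-k}/h=\Lambda z+\alpha+\tilde\alpha.$$
Under (G), we keep only coordinate $j$ of $z,\Lambda,\alpha,\tilde\alpha$. In both cases, $\|\alpha\|\asymp\delta$ and $\|\tilde\alpha\|\le C\delta(1-w(k))$.

**The test function.** Under (G), set
$$U(z)=\alpha+(\Lambda-1)z,\qquad f(z)=\int_0^zU(t)\omega(t)\,dt.$$
All arguments of $f$ below lie in $[-1,\kappa^2/h]$. On this interval,
$$\omega(t)\asymp\langle t\rangle^{-4}+T_h^{-1}\langle t\rangle^{-2}\langle ht/\sigma\rangle^{-2},\qquad \int\langle t\rangle\omega(t)\,dt\le C. \tag{5}$$
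Under (L), set $\alpha_1=(\int_0^1\Lambda^tdt)^{-1}\alpha$ and
$$U(z)=\alpha_1+(\log\Lambda)z,\qquad f(z)=\frac{\alpha_1'z+z'(\log\Lambda)z/2}{\psi(1+\|z\|^2)}.$$
This is a modified Rayleigh quotient.

In each case, $w(k)^pf(w_{-k}/h)=\theta'\Phi_h(w)$ for a vector with $\|\theta\|\le C(\delta+\|\Lambda-I\|)$. Define
$$F=\delta+\|(\Lambda-I)z\|/\langle z\rangle,\qquad A^2=\delta^2+\mathbb E[w(k)^pF^2].$$
Statement 1 follows. Direct differentiation gives
$$|f(z)|+\langle z\rangle\|\nabla f(z)\|\le CF. \tag{6}$$
The quantities $F$ and $\langle z\rangle$ change by bounded factors if the coordinates of $z$ are multiplied by numbers of order one, or shifted by $O(\delta)$. This proves statement 2.

**Reduction of statement 3.** By (6) and $p\ge2$,
$$|w^\circ(k)^pf(\tau z)-w(k)^pf(z)|\le C\|w^\circ-w\|\,w(k)^{p/2}F,$$
$$|u(k)^p-w(k)^p|\,|f(\Lambda z+\alpha+\tilde\alpha)|\le C\|D\|w(k)^{p/2}F+C\|D\|^2.$$
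Both have expectation at most $C\varrho(A+\varrho)$.

Next, $h\,w(k)\|(\Lambda-I)z\|\le w(k)\|w_{-k}-w^\circ_{-k}/\tau\|\le C\|w-w^\circ\|$. So the region $\|z\|>\sigma/h$ contributes at most $C(\delta^2+\varrho^2)$ to $A^2$. Since $F\le C(\delta+\|U(z)\|/\langle z\rangle)$,
$$A^2\le C(\delta^2+\varrho^2+B),\qquad B=\mathbb E\Big[w(k)^p\frac{\|U(z)\|^2}{\langle z\rangle^2}\mathbf 1\{\|z\|\le\sigma/h\}\Big].$$
It therefore suffices to prove
$$\mathbb E\,w(k)^p[f(\Lambda z+\alpha+\tilde\alpha)-f(z)]\ge c\delta^2+cB/T_h-C\varrho A. \tag{7}$$

**Case (G).** The increment of $f$ is the integral of $U\omega$ from $z$ to $z+U(z)+\tilde\alpha$. At the second endpoint, the affine function $U$ equals $\Lambda U(z)+(\Lambda-1)\tilde\alpha$.

If $|U(z)|\ge2\kappa^2|\tilde\alpha|$, then $U$ keeps its sign and its order of magnitude on this interval. The increment is then at least $cU(z)^2\omega(z)$. Otherwise, the increment and $U(z)^2\omega(z)$ are both $O(\tilde\alpha^2)$. Since $t^p(1-t)^2\le C/p^2$ on $[0,1]$, the left side of (7) is at least
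$$c\,\mathbb E[w(k)^pU(z)^2\omega(z)]-C\delta^2/p^2,$$
with constants independent of $p$. The atom at $e_k$ makes the expectation at least $c\delta^2$. By (5), it is also at least $cB/T_h$. A large $p$ gives (7).

**Case (L).** Here $\|\tilde\alpha\|\le C\|D\|\|z\|$. By (6), dropping $\tilde\alpha$ costs at most $C\varrho A$. The map $z\mapsto\Lambda z+\alpha$ is the time-one map of the flow $\dot z=U(z)$.

Write $y=1+\|z\|^2$ and $\chi=\|z\|^2\psi'(y)/\psi(y)\in[0,1)$. The numerator of $f$ equals $z'(U+\alpha_1)/2$ and has gradient $U$. Along the flow,
$$\dot f\ge\frac{(1-\chi)\|U\|^2-\chi\|U\|\|\alpha_1\|}{\psi}\ge\frac{(1-\chi)\|U\|^2}{2\psi}-\frac{\chi^2\|\alpha_1\|^2}{2(1-\chi)\psi}. \tag{8}$$
For $\eta\le1/9$,
$$(1-\chi)\psi\ge\psi-y\psi'\ge\frac{y^\eta}2+\frac{\eta^{1+1/\eta}}{2T_h}y^{1-1/(2T_h)}. \tag{9}$$
Either $y^\eta\ge1/\eta$ or $\chi\le3\eta$. In both cases, the subtracted term in (8) is at most $\eta\|\alpha_1\|^2$.

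Along a trajectory, $U(z(t))=\Lambda^tU(z)$ and $\langle z(t)\rangle\asymp\langle z\rangle$. The trajectory from $0$ stays in the unit ball, where $\psi\le2$. On it, the first term of (9) gives a gain of at least $\kappa^{-4}\|\alpha_1\|^2/16$. The atom at $e_k$ has mass at least $1/(2\kappa)$, so with $\eta=\kappa^{-5}/64$ this gain is at least twice the total loss.

For $\|z\|\le\sigma/h$, the trajectory has $y\le Ce^{2T_h}$. Since $\psi\asymp y$, the second term of (9) gives a gain of at least $cT_h^{-1}\|U(z)\|^2/\langle z\rangle^2$. This proves (7). ∎

## C Proof of Lemmas 3.1 and 3.2

### C.1 Proof of Lemma 3.1

The truth is feasible and has objective at most $\varepsilon$. So the output has $\mathcal L_0+\mathcal L_{h,\zeta}\le\varepsilon$, and Lemma A.2 gives $\varrho\le C\varepsilon$. Apply Theorem 2.1 to the empirical law of the labels. Decompose
$$\begin{aligned}\mathbb E_N[\Phi_h(u)-\Phi_h(w^\circ)]={}&(\mathbb E_N-\mathbb E)[\Phi_h(u)-\Phi_h(w)]+(\mathbb E_N-\mathbb E)\Phi_h(w)\\&+[\mathbb E\Phi_h(u)-\widehat\Phi_h]+[\widehat\Phi_h-\mathbb E_N\Phi_h(w^\circ)].\end{aligned}$$
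Statement 2 bounds $\|\widehat\Sigma^{1/2}\theta\|$ by $C(A+\zeta\|\theta\|)$ at both $b$ and $b^\circ$. Also $\|\theta\|\le C$ and $\delta\le A$. Thus each of the four terms has inner product at most $C\varepsilon(A+\zeta\|\theta\|)$ with $\theta$. Statement 3 gives
$$\delta^2+A^2/T_h\le C\varepsilon(A+\zeta\|\theta\|+\varepsilon).$$
Statement 1 now yields the first bound in (3). The inequality $C\varepsilon A\le A^2/T_h+C^2T_h\varepsilon^2$ yields the second. ∎

### C.2 Proof of Lemma 3.2

Since $P_S$ has bounded rank, $\mathbb E\,\mathrm{err}_0^2\le C/N$.

For the suprema we use Sobolev's inequality on the rescaled ball $\mathcal B_h$. Suppose a random function $g(V^\circ)$ satisfies $\mathbb E\|h^{|\gamma|}\partial^\gamma g\|^2\le M$ on $\mathcal B_h$, for all multi-indices with $|\gamma|\le Kd$. Then the average $\bar g$ of $n'$ independent copies satisfies
$$\mathbb E\sup_{\mathcal B_h}\|\bar g-\mathbb Eg\|^2\le CM/n'. \tag{10}$$

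**The term $\mathrm{err}_2$.** The functions $h^{|\gamma|}\partial^\gamma\Phi_h(u)$ are bounded for each $\gamma$. Under (G), this follows from (5) and Markov's inequality. Under (L), it follows from $|\partial^\gamma\phi_{j,l}(z)|\le C\langle z\rangle^{-|\gamma|}$. Apply (10) to $h\nabla_{V^\circ}\Phi_h(u)$ and use the mean value theorem. This gives $\mathbb E\,\mathrm{err}_2^2\le C/N$.

**The term $\mathrm{err}_1$ under (L).** The same derivative bounds show that each summand of $\widehat\Phi_h$, and its rescaled derivatives, is at most
$$C(1+\|x\|)^C\Big[1+\sum_k\frac{\sigma^{2s}}{(\|x-v_k\|+h)^{2s}}\Big].$$
The density of $x$ is at most $C\sigma^{-d}$, since $2s>d$, and each moment of $x$ is bounded. So (10) holds with $M=C(\sigma/h)^\beta\le Cm$.

**The term $\mathrm{err}_1$ under (G).** Put $Y=1+\|\xi\|+\|Z\|$. For complex $V^\circ$ within $h/(2\kappa)$ of $V$, we have $u_{V^\circ}(x+\mathrm i\sigma Z)=w+O(\sigma Y)$. The polynomials $\phi_{j,l}$ have degree at most $4L$, where $L-1\le c_0\Delta(m)^{-1/2}$. By concavity of the logarithm,
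$$\log(1+C\sqrt{\sigma Y})\le C\Big(1+\frac{Y^2}\ell\Big)\log\big(1+(\sigma^2\ell)^{1/4}\big)=C\sqrt{\Delta(m)}\,(\ell+Y^2).$$
Hence (4) gives
$$\|\Phi_h(u_{V^\circ}(x+\mathrm i\sigma Z))\|\le CY^{p+4}e^{C_1c_0(\ell+Y^2)},$$
where $C_1$ depends on neither $c_0$ nor $p$. For small $c_0$, the second moment is at most $Ce^{\ell/2}$. Cauchy's estimates give the same bound for the rescaled derivatives. So (10) holds with $M=C\sqrt m$.

In both cases, $\mathbb E(\mathrm{err}_1/\zeta)^2\le C/N$.

**The term $\mathrm{err}_3$.** The vector $\Phi=\Phi_h(w)$ is bounded, which settles $\zeta=1$. In general, fix $t\ge1$, and put $\Sigma=\mathbb E\Phi\Phi'+(t/N)I$ and $\tilde\Phi=\Sigma^{-1/2}\Phi$. Then $\mathbb E\|\tilde\Phi\|^2\le C$ and $\|\tilde\Phi\|^2\le CN/t$. Therefore
$$\mathbb E\|(\mathbb E_N-\mathbb E)\tilde\Phi\|^2\le C/N,\qquad \mathbb E\|(\mathbb E_N-\mathbb E)\tilde\Phi\tilde\Phi'\|^2\le C/t.$$
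With probability at least $1-C/t$, the second bound gives $\Sigma\preceq2[\mathbb E_N\Phi\Phi'+(t/N)I]\preceq2t\,\widehat\Sigma(b)$. The first then gives $\mathrm{err}_3=O_P(N^{-1/2})$. ∎

## D Proof of the Upper Bounds

### D.1 Theorem 3.1

The frequency condition of Lemma 3.1 holds with probability at least $1-C/N$. By Lemma A.2, Step 1 has error at most $C\sigma\,\mathrm{err}_0$. If $m<1$, then $T\asymp1$ and this is already the claimed rate.

Otherwise, note that $\zeta_*\le1$, because $T\le C\log(en)$. There are at most $C\log(en)$ scales. By Lemma 3.2 and Chebyshev's inequality, $\varepsilon\le c$ at all scales before the last, with probability at least $1-C\log(en)/N$. The first bound in (3) then gives $\delta\le1/(16\kappa)$, so the next update starts close enough to $V$. Step 1 starts this induction, since the first scale exceeds $\sigma/2$.

At the last scale, $h=\Delta(m)$ and $\varepsilon=O_P(N^{-1/2})$.

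In (a), $m=n/N_*^2$. The definition of $\Delta$ gives $\Delta(xT^2)\ge cT^{-C}\Delta(x)$, so $T_h\le CT$. The second bound in (3) gives $\delta^2=O_P(T/N)$.

In (b), $\|b^\circ-b\|=O_P(N^{-1/2})$, either trivially or by Lemma A.2(ii). The first bound in (3) gives $\delta=O_P(N^{-1/2})$. In each case the error is $h\delta$. ∎

### D.2 Theorem 3.2

Put $m=n/N$, $h=\Delta(m)$ and $\mathcal I=\sigma^{-2}+J$. Note that $\sigma/h\le C\ell^2$. Under the Dirichlet law, $\pi(k)$ is beta distributed and independent of $\pi_{-k}/(1-\pi(k))$. It follows that
$$\mathbb E\frac1{(w(k)+h)^2}\le CJ,\qquad \mathbb E\frac{w_{-k}w_{-k}'}{(w(k)+h)^2}\succeq cJI. \tag{11}$$

Let $f(t)=-h^{-2}\int_t^{\kappa^2}Q_h^2$. On $[-h,\kappa^2]$, we have $f'\asymp(|t|+h)^{-2}$ and $|f|\le C/(|t|+h)$. Let $\Psi(w)$ have entries $\mathcal I^{-1/2}f(w(k))w(j)$ over all $j,k$, and define $\widehat\Psi$ like $\widehat\Phi_h$. After Step 1, make a single update at scale $h$, with objective $\mathcal L_0+\|\widehat\Psi(V^\circ)-\mathbb E_N\Psi(w^\circ)\|$.

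The condition of Lemma A.2(ii) holds with probability at least $1-C/N$. Since $N\ge C\log^4(en)$, the truth is feasible with high probability. The Gaussian argument in C.2, applied to $hf$, gives
$$\mathbb E\sup_{\mathcal B_h}\|\widehat\Psi-\mathbb E\Psi(u)\|^2\le\frac{C\sqrt m}{nh^2\mathcal I}\le\frac CN.$$
By (11), $(\mathbb E_N-\mathbb E)\Psi(w)=O_P(N^{-1/2})$. So the minimized objective is $O_P(N^{-1/2})$, and $\|D\|+\|b^\circ-b\|=O_P(\sigma/\sqrt N)$, where $u=w+Dw$ as in Appendix B.

Each coordinate of $w^\circ$ has relative error $O(\|b^\circ-b\|)$. Thus (11) gives $\mathbb E_N\|\Psi(w^\circ)-\Psi(w)\|=O_P(N^{-1/2})$. Replacing the factor $u(j)$ in $\Psi(u)$ by $w(j)$ costs at most $C\|D\|$ in expectation. Consequently,
$$\big\|\mathbb E\{[f(u(k))-f(w(k))]\,w\}\big\|=O_P\big(\sqrt{\mathcal I/N}\big).$$
The inner product of this vector with row $k$ of $D$ is at least
$$c\,\mathbb E\frac{(Dw)_k^2}{(w(k)+h)^2}\ge cJ\sum_{j\ne k}D_{kj}^2-CD_{kk}^2.$$
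Sum over $k$, and recall that the columns of $D$ sum to zero. We obtain $J\|D\|\le O_P(\sqrt{\mathcal I/N})+C\|D\|$. Also $\|D\|\le\sigma^{-2}\|D\|=O_P(\sqrt{\mathcal I/N})$. Hence $\|D\|=O_P((N\mathcal I)^{-1/2})$. ∎

## E Proof of the Lower Bounds

We use two hypotheses. If their data laws have total variation distance below $1/2$, then $\mathcal R$ is at least half the distance between their vertex matrices. It suffices to make the sum of the squared Hellinger distances $\mathrm{Hel}^2$ over all observations small. Throughout, the null has $b=\mathbf 1_K/K$ and a fixed $V$ for which $\bar V$ has singular values in $[2/\kappa,\kappa/2]$.

Under (L), the density of $\xi$ is proportional to $\|x\|^{s-d/2}\mathsf K_{s-d/2}(\|x\|)$, where $\mathsf K$ is the modified Bessel function. It is positive and continuous, and its gradient is square integrable by Plancherel's identity. For $\|x\|\ge1/2$, it has order $\|x\|^{s-(d+1)/2}e^{-\|x\|}$, and each derivative is at most of this order. So both noise laws have finite Fisher information, and a shift of length $t$ costs $\mathrm{Hel}^2\le C\min\{1,t^2/\sigma^2\}$.

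### E.1 Hiding a perturbation

The next lemma uses the standard moment-matching method; see, for example, [13]. Consider a segment $t\mapsto y_0+ty_1$ with $\|y_1\|\asymp1$. For a measure $\nu$ on $[0,1]$, let $p_\nu$ be the density obtained by placing $\nu$ on the segment and adding noise.

**Lemma E.1.** *For $m\ge1$, there is $h\asymp\Delta(m)$, with $h\le1/8$, that has the following property. Let $\mu$ be a signed measure on $[0,h]$ such that*
$$\Big|\int g\,d\mu\Big|\le\epsilon\sup_{[0,h]}\big(h|g'|+h^2|g''|\big)$$
*for all smooth $g$. Then there is a signed density $\mu^*$ on $[h,1/2]$, with integral zero and $|\mu^*(t)|\le C\epsilon h^2t^{-3}$, such that for every such segment and every finite positive measure $\nu$,*
$$\int\frac{p_{\mu+\mu^*}^2}{p_\nu}\le\frac{C\epsilon^2}{m\,\nu[0,h]}. \tag{12}$$

*Proof.* We choose $M\le1/2$ and $L\ge2$ below, and put $h=M/L^2$. Rescaling Lemma A.1 gives a polynomial $Q$ of degree less than $L$ with $Q\asymp h/(t+h)$ on $[0,M]$.

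Let $g$ be a polynomial of degree less than $L$. Nikolskii's inequality on $[h,M]$, followed by (4), gives
$$\sup_{[0,M]}|gQ^3|\le Ch^2\int_h^M|g(t)|t^{-3}dt.$$
Apply Markov's inequality to $gQ^3$ and to $Q$. Since $Q\asymp1$ on $[0,h]$, the right side also bounds $h|g'|+h^2|g''|$ there, up to a constant. The Hahn–Banach theorem in $L^1([h,M],t^{-3}dt)$ now gives $\mu^*$, with the stated bound, such that $\bar\mu=\mu+\mu^*$ annihilates all polynomials of degree less than $L$. For any smooth $g$,
$$\Big|\int g\,d\bar\mu\Big|\le C\epsilon\sup_{[0,M]}\big(|g|+h|g'|+h^2|g''|\big). \tag{13}$$

*Case (G).* If $\sigma^2\ell\le1$, take $M=\sigma\sqrt\ell/2$ and $L=\lceil C_2\ell\rceil$. Otherwise, take $M=1/2$ and $L=\lceil C_2\ell/\log(e\sigma^2\ell)\rceil$. Both choices give $h\asymp\Delta(m)$ and $h\le\sigma$.

Noise orthogonal to the segment factors out. The remaining noise has standard deviation $\sigma_1\asymp\sigma$ in units of $t$. Let $\bar t$ be the mean of $\nu$ conditioned on $[0,h]$. By Jensen's inequality, $p_\nu$ is at least $c\,\nu[0,h]$ times the $N(\bar t,\sigma_1^2)$ density. The Hermite expansion and (13) bound the left side of (12) by
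$$\frac C{\nu[0,h]}\sum_{j\ge L}\frac{[\int(t-\bar t)^jd\bar\mu]^2}{j!\,\sigma_1^{2j}}\le\frac{C\epsilon^2}{\nu[0,h]}\sum_{j\ge L}\Big(\frac{CM^2}{\sigma^2L}\Big)^j.$$
For large $C_2$, the ratio is at most $e^{-1}$ for the first choice and $(e\sigma^2\ell)^{-1/2}$ for the second. The sum is therefore at most $C/m$.

*Case (L).* Take $L=2s$ and $M=c\Delta(m)$. By (13) and Taylor's theorem, $|\int g\,d\bar\mu|\le C\epsilon h^{2s}\sup_{[0,M]}|g^{(2s)}|$. So the Fourier transform of $\bar\mu$ on the segment is at most $C\epsilon\min\{(h\|y\|)^{2s},1+(h\|y\|)^2\}$. Since $\beta>4$, Plancherel's identity gives
$$\int p_{\bar\mu}^2\le C\epsilon^2\sigma^{-d}(h/\sigma)^\beta.$$
On $\|x-y_0\|\le\sigma$, we have $p_\nu\ge c\,\nu[0,h]\sigma^{-d}$, which handles that region.

Elsewhere, let $p_0$ be the noise density centered at $y_0$. The derivative bounds above give $|p_{\bar\mu}|\le C\epsilon(h/\sigma)^{2s}p_0$ and $p_\nu\ge c\,\nu[0,h]p_0$. Since $(h/\sigma)^{4s}\le(h/\sigma)^\beta\le1/m$, (12) follows. ∎

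### E.2 Theorem 3.1(a)

Take $h$ from Lemma E.1 with $m=\max\{1,nT^2/N^2\}$. Then $h\le C\sigma e^{-T}$. Put $\tau=c_1h\sqrt{T/N}$, for a small constant $c_1$.

**The alternative parameters.** Move $v_2$ a fraction $\tau/(2+\tau)$ of the way to $v_1$, and take $b\propto(1/(2+\tau),1,\dots,1)$. Parametrize the edge from $v_2$ to $v_1$ by $t\in[0,1]$. The label $te_1+(1-t)e_2$ has position $t$ under the null, and a position $\mathcal A(t)$ under the alternative. In the odds coordinate $o=t/(1-t)$, the map $\mathcal A$ is
$$o\mapsto(o+\tau)/2.$$

**A cluster that moves only to second order.** Let $\nu_c$ put mass $1/(2K+2)$ at each of the odds $0$ and $2\tau$. Its image $\mathcal A\nu_c$ sits at the odds $\tau/2$ and $3\tau/2$, so it has the same mean odds. Hence $\mu=\mathcal A\nu_c-\nu_c$ satisfies the condition of Lemma E.1 with
$$\epsilon=C\tau^2/h^2=Cc_1^2T/N.$$
Let $\mu^*=\mu_+-\mu_-$ be the resulting correction, split into its positive and negative parts.

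**Spreading the correction along orbits.** Put $L=\lceil T\rceil$ and $a_i=(1-i/L)^2$. Define
$$\rho^0=\sum_{i=0}^{L-1}\big(a_i\,\mathcal A^i\mu_-+a_{i+1}\,\mathcal A^{-i-1}\mu_+\big),\qquad
\rho^1=\sum_{i=0}^{L-1}\big(a_{i+1}\,\mathcal A^i\mu_-+a_i\,\mathcal A^{-i-1}\mu_+\big).$$
All these iterates have odds in $(\tau,\infty)$, because $h>\tau$. Telescoping gives $\mathcal A\rho^1-\rho^0=\mu^*$. The two measures have equal mass, which is at most $CT\epsilon\le1/2$.

Let $G^j$ consist of $\nu_c+\rho^j$ on the edge, mass $1/(2K+2)$ at each $e_k$ with $k\ge3$, and the remaining mass at $e_1$. Both laws satisfy Assumption 3.2.

**Unlabeled points.** The laws of the positions differ by exactly $\mu+\mu^*$. By (12), their total contribution is at most $Cn\epsilon^2/m\le Cc_1^4$.

**Labeled points.** The squared Hellinger distance is subadditive over sums of measures. Since $\sqrt{a_i}-\sqrt{a_{i+1}}=1/L$, we get $\mathrm{Hel}^2(G^0,G^1)\le C\epsilon/T$.

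Given the label, the mean of $x$ moves by at most $C|\mathcal A(t)-t|\le C(t+\tau)$. It does not move at the vertices other than $v_2$. The cluster therefore contributes at most $C\tau^2/\sigma^2\le Cc_1^2/N$. Using $\min\{1,x^2\}\le x$, the measure $\rho^0$ contributes at most
$$\frac{C2^L}\sigma\int t|\mu^*(t)|\,dt\le\frac{C\epsilon2^Lh}\sigma\le C\epsilon(2/e)^T\le\frac{C\epsilon}T.$$
The $N$ labeled points thus contribute at most $Cc_1^2$. For small $c_1$, we conclude that $\mathcal R\ge c\tau$. ∎

### E.3 Theorems 3.1(b) and 3.2

Take $h$ from Lemma E.1 with $m=n/N$. Write $\pi=(t,(1-t)y)$, where $t\sim\nu$ is independent of the weight vector $y\in\mathbb R^{K-1}$.

For Theorem 3.2, use the Dirichlet law. For Theorem 3.1(b), let $\nu$ be an equal mixture of four laws: the point masses at $0$ and $1$, the uniform law, and the law with density proportional to $h/(t+h)^2$. In that case, let $y$ be a uniformly chosen vertex or a uniform point of its simplex, with equal probability.

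Put $J_\nu=\int(t+h)^{-2}d\nu$. It has order $J$ in the Dirichlet case and $h^{-2}$ in the other. In both cases, $\nu$ has density at least $c\,\nu[0,h]\,ht^{-2}$ on $[h,1/2]$.

For $\tau\le ch$, keep $b$ and replace every $v_k$ by $\tau v_1+(1-\tau)v_k$. Given $y$, this moves $t$ to $\mathcal A(t)=\tau+(1-\tau)t$ along a fixed segment. Let $\mathcal S(t)=t+\tau(1-t/h)_+$. Apply Lemma E.1 to $\mu=\mathcal S\nu-\nu$, with $\epsilon=\nu[0,h]\tau/h$. Under the alternative, draw $t$ from
$$\nu^1=\mathcal A^{-1}(\mathcal S\nu+\mu^*).$$

The maps $\mathcal S$ and $\mathcal A$ agree at $0$ and $1$. For $\tau<t<1$, each of the ratios
$$\frac{\mathcal S^{-1}(t)}{\mathcal A^{-1}(t)},\qquad \frac{1-\mathcal S^{-1}(t)}{1-\mathcal A^{-1}(t)},\qquad \frac{(\mathcal S^{-1})'(t)}{(\mathcal A^{-1})'(t)}$$
equals $1+O(\tau/(t+h))$. By the form of $\nu$, so does $d(\mathcal S\nu)/d(\mathcal A\nu)$. Also, $|\mu^*|$ is at most $C\tau/t$ times the density of $\mathcal A\nu$. Hence
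$$d\nu^1/d\nu=1+O(\tau/(t+h))\in[1/2,2].$$
Both hypotheses therefore lie in the required class. For Theorem 3.1(b), both have pure points and are well spread.

The labeled points contribute at most $CN\tau^2(J_\nu+\sigma^{-2})$. Revealing $y$ can only increase the distance for an unlabeled point. So by (12), the unlabeled points contribute at most $CN\nu[0,h]\tau^2/h^2\le CN\tau^2J_\nu$. It follows that, for all $1\le N\le n$,
$$\mathcal R\ge c\min\big\{h,\ [N(J_\nu+\sigma^{-2})]^{-1/2}\big\}.$$
Under the conditions of either theorem, the second term is at most $Ch$, which gives the claimed bounds. Taking $N=1$ gives the bound $c\Delta(n)$, which then also holds without labels. ∎

### E.4 Remark 1

Let $\pi^*$ be an equal mixture of a uniform vertex and a uniform point of the probability simplex. Let $y^0$ be uniform on $\{e_1,\dots,e_K\}$. Obtain the law of $y^1$ by moving mass $c/\sqrt N$ from $e_1$ to $e_2$. Take these variables and $Z\sim N(0,I_d)$ independent, and put $\tau=\sigma/2$.

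Under hypothesis $j\in\{0,1\}$, use the label $(1-\tau)\pi^*+\tau y^j$, the noise $\sigma Z+\tau V'(y^{1-j}-\mathbb Ey^{1-j})$, and the vertices $v_k+\tau V'(\mathbb Ey^{1-j}-\mathbb Ey^0)$. The law of $x$ is the same under both hypotheses. A labeled pair is a fixed function of $(\pi^*,Z,y^j,y^{1-j})$, so it contributes at most $Cc^2/N$. The vertices differ by order $\sigma/\sqrt N$. ∎

## F Limitations and Future Extensions

Our results hold for fixed $K$, and we have not tracked how the constants grow with it. Algorithm 1 solves nonconvex problems of fixed dimension, and we have not tested it numerically. Network and text embeddings have heteroscedastic and dependent noise, so applying these rates to them requires further work. By Remark 1, such an extension must use more about the noise than a sub-Gaussian bound.
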